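\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf 1^{\top}}
\newcommand{\Amp}{\mathrm{Amp}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Gate}{\mathrm{Gate}}

\title{How Much Extra Data Does Distributed Variance Reduction Need?\\
The Trade-off between Rounds and Sample Transfers for Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

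\begin{abstract}
Distributed variance reduced methods save communication when workers keep receiving fresh samples. Analyses that avoid such extra data assume instead that the local losses have similar curvature. We determine, up to logarithmic factors, what is achievable for smooth nonconvex losses with no similarity assumption and any given amount of extra data. Let $N$ samples be split at random into parts of size $m$, and let $Q=L\Delta/\epsilon$ be the round complexity of gradient descent. With $R$ rounds and $E$ sample transfers, the largest $Q$ that can be handled is of order $\sqrt{RB}$, where
\[
B=\min\big\{Rm,\ m+(N+R+E)^{2/3}(R+E)^{1/3}\big\}.
\]
The upper bound is attained by a stratified form of SARAH, which runs $S\lesssim N$ inner steps with $O(S^3/N^2)$ transfers. The lower bound covers all randomized first-order algorithms, with unlimited message size and adaptively chosen transfers. It holds in polynomial dimension and for all balanced splits at once. The optimal round complexity without extra data has four regimes: $Q/\sqrt m$, $Q^2/m$, $Q^{3/2}/\sqrt N$ and $Q$.
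\end{abstract}

\section{Introduction}

Large empirical risk minimization problems are solved on many machines, each of which stores part of the data. Synchronizing the machines is slow, and copying samples between them costs bandwidth and may expose private records. One would like to keep both the number of communication rounds and the number of copied samples small.

Variance reduction offers a way to save rounds. A parameter server assembles the full gradient, and a worker then takes many corrected stochastic steps on its own. For nonconvex losses, an inner loop of SARAH \cite{sarah,spider} on $m$ fresh samples makes as much progress as $\sqrt m$ steps of gradient descent. The analysis requires each sample to be independent of the current iterate. Lee, Lin, Ma and Yang \cite{lee} obtain this independence for distributed SVRG by loading extra samples onto the workers.

Cen, Zhang, Chi, Chen and Liu \cite{cen} ask whether the extra samples can be dispensed with. They show that this is possible when the difference between each local loss and the global loss is $c$-smooth with $c$ small. For nonconvex $L$-smooth losses, their D-SARAH retains the full saving if $c\lesssim L/\sqrt m$. A random split gives roughly this much similarity at any fixed point. However, the iterates depend on the split, and bounds that hold uniformly over all points lose a power of the dimension for general losses \cite{hendrikx}. These results do not tell us whether extra data is a convenience of the analysis or a resource that algorithms need.

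This leads to the question studied here: \emph{given only smooth losses and a random split, how many rounds are needed for each budget of extra data?}

\subsection{Contributions of This Paper}

We answer this question for nonconvex losses, for all numbers of workers, sample sizes, accuracies and budgets. Let $n$ workers hold $m=N/n$ samples each. Put $Q=L\Delta/\epsilon$, where $\Delta$ bounds the initial gap and $\epsilon$ is the target squared gradient norm. If $E$ samples may be copied, the optimal number of rounds is, up to logarithmic factors,
\begin{equation}\label{eq:main}
R_0=1+\frac{Q}{\sqrt m}+\min\left\{Q,\ \frac{Q^2}{m},\ \frac{Q^{3/2}}{\sqrt N},\ \frac{Q^2}{(N+E)^{2/3}E^{1/3}}\right\}.
\end{equation}
The last entry is read as $+\infty$ when $E=0$. Table~\ref{tab} compares this with earlier guarantees.

\begin{itemize}
\item We give an algorithm, S-SARAH, that uses $O(R_0)$ rounds. It treats the data of the workers that have already served as a separate stratum and refreshes that stratum only occasionally. To run $S\lesssim N$ inner steps it copies $O(S^3/N^2)$ samples, whereas the emulation of i.i.d.\ sampling in \cite{lee} copies about $S^2/N$.

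\item We prove a matching lower bound for arbitrary randomized first-order algorithms. They may send messages of any size and decide during the run which samples to copy. One distribution over data sets is hard for every balanced split.

\item We obtain the price of the full $\sqrt m$ saving. It needs no extra data when $Q\lesssim\max\{n,\sqrt m\}$. Beyond that range it takes $\min\{S,S^3/N^2\}$ transfers up to logarithms, where $S=Q\sqrt m$, unless $m$ is itself polylogarithmic. Once $Q\gtrsim N+E$, gradient descent is optimal up to logarithms.
\end{itemize}

\begin{table}[t]
\centering
\caption{Rounds and sample transfers needed to reach $\E\norm{\nabla f(\hat x)}^2\le\epsilon$, with $Q=L\Delta/\epsilon$ and $S=Q\sqrt m$. Constants and an additive $1$ are omitted. Starred rows are proved here.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Communication rounds & Transfers & Assumptions\\\hline\hline
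Distributed GD & $Q$ & $0$ & none\\\hline
D-SARAH \cite{cen} & $Q/\sqrt m+cQ/L$ & $0$ & $f_k-f$ is $c$-smooth\\\hline
SARAH on fresh samples & $Q/\sqrt m$ & $S$ & none\\\hline
S-SARAH* & $Q/\sqrt m+\min\{Q,Q^2/m,Q^{3/2}/\sqrt N\}$ & $0$ & random split\\\hline
S-SARAH* & $Q/\sqrt m$ & $\min\{S,S^3/N^2\}$ & random split\\\hline
S-SARAH* & $R_0$ & $E$ & random split\\\hline
Lower bound* & $R_0$, up to logarithms & $E$ & any balanced split\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

For strongly convex losses, \cite{lee} gives algorithms with extra data and a round lower bound for a class of first-order methods. Shamir \cite{shamir} removes the extra data for least squares by analyzing SVRG without replacement. Arjevani and Shamir \cite{as} prove round lower bounds for related local functions, and they point out that their constructions do not apply to randomly split data.

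For nonconvex losses, \cite{cen} and Murata and Suzuki \cite{murata} improve on gradient descent under curvature similarity. The round lower bounds of \cite{patel,luo} let the adversary decide which function each worker holds. On one machine, the $\sqrt N Q$ query complexity of \cite{spider} was recently shown to be optimal for individually smooth losses \cite{peng}. We are not aware of a published lower bound that accounts for the exhaustion of randomly split samples or for a budget of transfers.

Our lower bound uses several known ideas. Chains of hidden directions and random embeddings come from \cite{carmon,woodworth}. As in \cite{peng}, a direction is spread over many samples so that each loss stays smooth. The plan of identifying the samples an algorithm has used and then avoiding them comes from adaptive data analysis \cite{hardt,steinke}. We carry it out with specialist experts \cite{freund} and with random thresholds in the style of the sparse vector technique \cite{dwork}. The main new difficulty is that this adaptive adversary must be built into fixed smooth functions, which the algorithm can differentiate and revisit at will.

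\subsection{Paper Organization}
Section~\ref{sec:setup} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:proofs} proves them, using two lemmas whose proofs occupy the appendices. Section~\ref{sec:concl} discusses what remains open.

\section{Problem Setup}\label{sec:setup}

Index the samples by $\cM=\{1,\dots,N\}$, and let
\[
f(x)=\frac1N\sum_{j\in\cM}\ell_j(x),\qquad x\in\R^d.
\]
A \emph{balanced split} is a partition of $\cM$ into sets $\cM_1,\dots,\cM_n$ of size $m$, where $n\ge2$. Worker $k$ \emph{owns} $\cM_k$, and $f_k$ is its average loss. A \emph{random split} is a uniformly random balanced split, drawn after the losses are fixed. The letter $C$ denotes universal constants that may change from line to line.

\subsection{A Distributed Framework with Extra Data}

Each worker has a cache with room for $m/4$ further samples, a constant fraction of spare memory as in \cite{lee}. It \emph{holds} the samples that it owns and those in its cache. A round consists of three stages.
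\begin{itemize}
\item The server may evict samples from caches and copy samples into them. Each copy counts as one \emph{transfer}.
\item Each worker makes a sequence of adaptive queries. A query consists of a sample $j$ that the worker holds and a point $x$, and it returns $\ell_j(x)$ and $\nabla\ell_j(x)$.
\item The workers and the server exchange arbitrary messages.
\end{itemize}
An \emph{$(R,E,q)$-algorithm} runs $R\ge1$ rounds, makes at most $E$ transfers and $q$ queries in total, and then outputs a point $\hat x$. It knows all parameters and the sets $\cM_k$, and it may use shared randomness. It learns about the losses only through queries. The methods of \cite{cen} have $E=0$.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla\ell_j$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial gap]\label{a2}
$f(0)-\inf f\le\Delta$.
\end{assumption}

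Both main theorems are stated in terms of $Q=L\Delta/\epsilon$ and
\begin{equation}\label{eq:B}
B=\min\big\{Rm,\ m+(N+Y)^{2/3}Y^{1/3}\big\},\qquad Y=R+E.
\end{equation}
One can think of $B$ as the number of effectively fresh samples available during the run.

\section{Convergence with Limited Extra Data}\label{sec:upper}

Stratified SARAH (S-SARAH) starts at $0$ and runs $R'=\lfloor R/2\rfloor$ epochs of
\[
b=\max\{1,\lfloor B/(16R)\rfloor\}
\]
steps each. An epoch spends one round on the full gradient and one round on Alg.~\ref{alg}, which a single worker executes. The output is uniform among the points $y^0,\dots,y^{b-1}$ of all epochs. For $b=1$ this is gradient descent, and no samples are drawn. For $b\ge2$ there are two modes.
\begin{itemize}
\item If $E\ge R'b$, set $\cO=\varnothing$. The server draws the samples $j$ and copies them to worker $1$ before each inner loop.
\item Otherwise workers $1,2,\dots$ serve in turn, for $\lfloor m/b\rfloor$ epochs each. While worker $k$ serves, $\cO=\cM_1\cup\dots\cup\cM_{k-1}$. Only the samples $j'$ are copied. The worker generates the samples $j$ from its own data by the coupling of \cite{lee}. Suppose it has drawn $i$ distinct samples so far. With probability $i/(N-|\cO|)$ it repeats a uniformly chosen one of them. Otherwise it takes a uniformly chosen undrawn element of $\cM_k$.
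\end{itemize}

\begin{algorithm}[ht]
\caption{\texttt{LocalUpdate} of S-SARAH}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y^0$, $v^0=\nabla f(y^0)$, and the old stratum $\cO$.
\STATE \textbf{Parameters:} $\eta=1/(3L\sqrt b)$, $\alpha=|\cO|/N$, and $\tau=\lfloor\alpha^{-2}\rfloor$ if $\alpha>0$.
\FOR{$s=1,\dots,b-1$}
\STATE $y^s=y^{s-1}-\eta v^{s-1}$.
\STATE Draw $j$ uniformly from $\cM\setminus\cO$ and set $v^s=v^{s-1}+(1-\alpha)\big(\nabla\ell_j(y^s)-\nabla\ell_j(y^{s-1})\big)$.
\IF{$\alpha>0$ and $\tau$ divides $s$}
\STATE Draw $j'$ uniformly from $\cO$ and add $\alpha\big(\nabla\ell_{j'}(y^s)-\nabla\ell_{j'}(y^{s-\tau})\big)$ to $v^s$.
\ENDIF
\ENDFOR
\STATE \textbf{return} $y^b=y^{b-1}-\eta v^{b-1}$, the starting point of the next epoch.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[S-SARAH]\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let the split be random, and let $R\ge2$ and $E\ge0$. S-SARAH respects the cache size and uses at most $R$ rounds and $E$ transfers. If
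\[
Q\le\sqrt{RB}/102,
\]
then $\E\norm{\nabla f(\hat x)}^2\le\epsilon$. In each round, a worker makes $O(m)$ queries and sends $O(1)$ vectors, apart from the transfers.
\end{theorem}

The saving in transfers has a simple source. Uniform sampling visits the old stratum in a fraction $\alpha$ of the steps. That stratum enters the variance with weight $\alpha^2$, so a fraction $\alpha^2$ is enough.

\section{Extra Data Is Necessary}\label{sec:lower}

The next theorem shows that no use of the stored samples can do substantially better.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $n\ge2$, $m,R,q\ge1$ and $E\ge0$ be integers, and suppose that
\[
Q\ge C\log^2(2NRq)\sqrt{RB}.
\]
For some $d\le(2NRq)^C$ there is a distribution over losses $(\ell_j)_{j\in\cM}$ on $\R^d$, all satisfying Assumptions~\ref{a1} and~\ref{a2}, such that for every balanced split and every $(R,E,q)$-algorithm,
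\[
\mathbb P\big(\norm{\nabla f(\hat x)}^2\ge2\epsilon\big)\ge0.9.
\]
\end{theorem}

The distribution does not depend on the split. By averaging, every algorithm therefore has $\E\norm{\nabla f(\hat x)}^2>\epsilon$ on some fixed data set under a random split.

Let $R^*$ be the least $R$ for which some $(R,E,q)$-algorithm achieves $\E\norm{\nabla f(\hat x)}^2\le\epsilon$ under a random split, for all dimensions and all losses satisfying the two assumptions.

\begin{corollary}[Round complexity]\label{cor}
If $q\ge CN(1+Q)$, then the quantity $R_0$ in \eqref{eq:main} satisfies
\[
\frac{R_0}{C\log^4 q}\le R^*\le CR_0 .
\]
\end{corollary}

For example, take $n=m=\sqrt N$ and $Q=N^{2/3}$, and ignore logarithms. Gradient descent uses $N^{2/3}$ rounds. The best method without extra data uses $N^{1/2}$ rounds, and the first $N^{1/2}$ transfers bring no improvement. Further transfers reduce the number of rounds in proportion to $E^{-1/3}$, until it reaches $N^{5/12}$ at $E=N^{3/4}$.

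\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{S-SARAH (Theorem~\ref{thm:upper})}

\paragraph{Resources.}
We may assume $b\ge2$, so that $B\ge32R$. Then $b\le m/16$, which respects the cache size, and the total number of steps is $S=R'b\le B/32$. The first mode makes at most $S\le E$ transfers.

Consider the second mode, where $E<S$. A worker that completes its turn takes at least $m/2$ steps. If $S\le m/2$, only worker $1$ serves and nothing is copied. Otherwise $B\ge16m$, and \eqref{eq:B} gives
\[
B\le2\max\{N,Y\}^{2/3}Y^{1/3}.
\]
If $Y>N$, this would give $E\ge B/2-R\ge S$. Hence $Y\le N$ and $S\le N^{2/3}Y^{1/3}/16\le N/2$, so there are enough workers. Moreover $\alpha\le2S/N$, and $\tau\ge1/(2\alpha^2)$ when $\alpha>0$. The number of transfers in an epoch is therefore an integer not exceeding
\[
2\alpha^2b\le\frac{8S^3}{N^2R'}\le\frac{Y}{512R'}\le\frac12\Big(1+\frac E{R'}\Big).
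\]
This integer is zero if $E<R'$, and it is at most $E/R'$ otherwise.

\paragraph{Sampling.}
In the second mode, condition on $\cM_1,\dots,\cM_{k-1}$ and on all samples used so far. These determine the iterates, because $\nabla f$ does not depend on the split. The undrawn part of $\cM_k$ is still a uniformly random subset of the undrawn part of $\cM\setminus\cO$. Thus the next $j$ is conditionally uniform on $\cM\setminus\cO$. A worker makes at most $m$ draws, so it never runs out.

\paragraph{Descent.}
Fix an epoch and put $\mathcal D=\E\sum_{s=1}^b\norm{y^s-y^{s-1}}^2$. Let $f_{\cO}$ be the average loss on $\cO$; terms with a factor $\alpha$ are absent when $\cO=\varnothing$. We can write
\[
v^s-\nabla f(y^s)=\mathcal E_s-\alpha\big(\nabla f_{\cO}(y^s)-\nabla f_{\cO}(y^{\tau\lfloor s/\tau\rfloor})\big),
\]
where $\mathcal E_s$ is the sum of the centered increments in lines 5 and 7. These increments are martingale differences. By Assumption~\ref{a1} and the Cauchy--Schwarz inequality, $\E\norm{\mathcal E_s}^2\le L^2(1+\alpha^2\tau)\mathcal D$, and the last term has second moment at most $L^2\alpha^2\tau\mathcal D$. Since $\alpha^2\tau\le1$, we get $\E\norm{v^s-\nabla f(y^s)}^2\le6L^2\mathcal D$.

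Smoothness gives
\[
f(y^{s+1})\le f(y^s)-\frac\eta2\norm{\nabla f(y^s)}^2+\frac\eta2\norm{v^s-\nabla f(y^s)}^2-\frac{1-\eta L}{2\eta}\norm{y^{s+1}-y^s}^2.
\]
Sum over $s<b$ and take expectations. The last two terms have nonpositive total, because $6\eta^2L^2b+\eta L\le1$. Summing over the epochs, and using $R'\ge R/3$ and $b\ge B/(32R)$, we obtain
\[
\E\norm{\nabla f(\hat x)}^2\le\frac{2\Delta}{\eta R'b}=\frac{6L\Delta}{R'\sqrt b}\le\frac{102L\Delta}{\sqrt{RB}}.
\]
This proves the theorem. \qed

\subsection{The Lower Bound (Theorem~\ref{thm:lower})}

The proof has a combinatorial part and an analytic part. They meet in the following game, in which a player advances by presenting samples and the samples accepted next depend on those already presented.

\begin{definition}[Ticket tree]
A ticket tree is a rooted tree with all leaves at the same depth $T\ge1$. Each internal node $\theta$ carries $b_\theta$ disjoint \emph{groups} $G_{\theta,1},\dots,G_{\theta,b_\theta}\subseteq\cM$ of a common positive size. A \emph{ticket} at $\theta$ is a set of $\lceil0.99b_\theta\rceil$ samples taken from distinct groups. The node has one child for each ticket. Its \emph{weight} is
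\[
\Lambda_\theta=\frac{N}{|G_{\theta,1}|\sqrt{b_\theta}}\ge1,
\]
and the weight of the tree is $\Lambda=\max_\theta\Lambda_\theta$.
\end{definition}

\begin{definition}[Feasible path]\label{def:feas}
A root-to-leaf path with tickets $J_1,\dots,J_T$ is \emph{$(R,E)$-feasible} if there are a balanced split, a schedule of cache contents with at most $E$ transfers, rounds $1=r_0\le\dots\le r_T\le R$, and workers $k(1),\dots,k(R)$ such that the following holds. Whenever $r_{t-1}=r_t$, worker $k(r_t)$ holds all of $J_t$ in round $r_t$. Such a step $t$ is called \emph{local}. Fewer than $R$ steps are nonlocal.
\end{definition}

\begin{lemma}[A hard tree]\label{lem:tree}
There is a ticket tree of depth $T\le CR\log(2NR)$ and weight $\Lambda\le C\sqrt{B/R}$ that has no $(R,E)$-feasible path.
\end{lemma}

The proof is in Appendix~\ref{app:tree}. In the main case, the tree first makes the player present about $B$ distinct samples. The order of presentation nearly reveals who owns them. The tree then accepts only samples from this pool, and it learns to avoid those held by the worker who is advancing.

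\begin{lemma}[From trees to losses]\label{lem:compile}
Consider a ticket tree of depth $T$ and weight $\Lambda$ with no $(R,E)$-feasible path, and let $q\ge1$. For some $d\le(2qTN)^C$ there is a distribution over $C\Lambda$-smooth losses $\tilde\ell_j$ on $\R^d$ with the following properties. Their average satisfies $\tilde f(0)-\inf\tilde f\le CT\log(2qTN)$. For every balanced split and every $(R,E,q)$-algorithm, $\norm{\nabla\tilde f(\hat x)}\ge1/C$ with probability at least $0.9$.
\end{lemma}

The proof is in Appendices~\ref{app:constr} and~\ref{app:embed}. Each node has hidden directions, and a worker can discover those of a child only through queries to the samples of the corresponding ticket.

To deduce Theorem~\ref{thm:lower}, apply Lemma~\ref{lem:compile} to the tree of Lemma~\ref{lem:tree}. With the constant $C$ of Lemma~\ref{lem:compile}, set
\[
\ell_j(x)=\frac{La^2}{C\Lambda}\,\tilde\ell_j(x/a),\qquad a=\frac{C^2\Lambda\sqrt{2\epsilon}}{L}.
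\]
These losses are $L$-smooth, and $\norm{\nabla f(\hat x)}^2\ge2\epsilon$ with probability at least $0.9$. The initial gap is
\[
O\big(\Lambda T\log(2qTN)\,\epsilon/L\big)=O\big(\log^2(2NRq)\sqrt{RB}\,\epsilon/L\big),
\]
which is at most $\Delta$ under the hypothesis of the theorem. \qed

\subsection{The Round Complexity (Corollary~\ref{cor})}

Up to universal factors,
\[
RB\asymp\min\Big\{R^2m,\ R^2+Rm+N^{2/3}R^{4/3}+R(N+E)^{2/3}E^{1/3}\Big\}.
\]
Equating each term with $Q^2$ gives the terms of \eqref{eq:main}, and each term grows at least linearly in $R$. Hence Theorem~\ref{thm:upper} applies at $R=\lceil CR_0\rceil$, where S-SARAH makes $O(NR)=O(N(1+Q))$ queries. Likewise, Theorem~\ref{thm:lower} applies whenever $1\le R\le R_0/(C\log^4q)$, since then $\log(2NRq)=O(\log q)$. \qed

\section{Conclusions}\label{sec:concl}

For smooth nonconvex losses, we have determined how communication rounds trade against extra data, up to logarithmic factors. A random split supplies only a limited number of effectively fresh samples. Past that limit, further savings require either transfers or additional structure, such as the distributed smoothness of \cite{cen}.

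We have not optimized the logarithmic factors or the exponent in the dimension. The hard losses have Lipschitz gradients but no higher regularity. The corresponding trade-offs in low dimension, under a Lipschitz Hessian, and for convex losses are outside the scope of our results.

\appendix

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

If $B=Rm$, take depth $R$ and give every internal node $2m$ groups of size $\lfloor n/2\rfloor$. The weight is at most $3\sqrt m$. A ticket has more than $5m/4$ samples, so no step can be local and no path is feasible.

From now on $B<Rm$. Put $b'=\lceil Y/R\rceil$. Since $Y\le B$, we have $b'\le m$ and $b'\le2Y/R\le2B/R$. The tree has two phases.

\subsection{First Phase: Collecting a Pool}

If $Y>N/125$, this phase is empty and the pool is $\cX=\cM$. Otherwise put
\[
P=0.9\max\{2m,N^{2/3}Y^{1/3}\},\qquad b=\lfloor P/(20R)\rfloor.
\]
Then $20Y\le P\le\min\{0.9N,2B\}$, so $1\le b\le N/20$. As long as the tickets on the path contain fewer than $P$ samples, give the current node $b$ groups of size $\lfloor N/(10b)\rfloor$, made of samples that occur in no earlier ticket. This phase has a fixed length of at most $42R$, and its weights are at most $20\sqrt b\le C\sqrt{B/R}$. The pool $\cX$ is the union of its tickets, so $|\cX|\ge P$.

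Suppose a path is feasible, and fix the data that witness this. Let $Z$ be the union of the tickets of the nonlocal steps of the first phase. For a local step $t$ of the second phase, let $\mathcal H_t$ consist of $Z$ and the samples of $\cX$ that worker $k(r_t)$ holds in round $r_t$. Then
\begin{equation}\label{eq:share}
|\mathcal H_t|\le\tfrac34|\cX|.
\end{equation}
Indeed, $|\mathcal H_t|\le5m/4\le5N/8$ if the first phase is empty. Otherwise $|\mathcal H_t|\le5m/4+Rb\le(25/36+1/20)P$.

\subsection{Second Phase: Learning Who Holds the Pool}

This phase has length $T_2=\lceil C'R\log(2NR)\rceil$, with $C'$ chosen below. Divide $\cX$ by a fixed rule into parts $\cX_1,\dots,\cX_{b'}$ whose sizes lie between $|\cX|/(2b')$ and $2|\cX|/b'$.

A \emph{record} for part $s$ consists of the following items.
\begin{enumerate}
\item The rounds $r_0,\dots,r_T$ and the workers $k(1),\dots,k(R)$.
\item A list of transfers of samples of $\cX_s$. Each entry gives the sample, its owner, the recipient, and the first and last rounds of its stay in the cache.
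\item If the first phase is empty, the owner of every sample of $\cX_s$.
\end{enumerate}
The true record of a feasible path, together with the tickets of the first phase, determines all the sets $\mathcal H_t\cap\cX_s$. The only information not listed is the owner of a sample in $\cX_s\setminus Z$ that was never transferred. Such a sample entered the pool at a local step, so it is owned by the worker of that step. We apply this same decoding rule to every record, resolving inconsistencies arbitrarily.

The sequence $(r_t)$ is nondecreasing and is specified by $R$ integers. Hence the records have a prefix-free binary code in which the true record for part $s$ has length
\[
\mathrm{len}_s\le C(R+E_s+N_s)\log(2NRT).
\]
Here $E_s$ counts the transfers of samples of $\cX_s$, while $N_s=|\cX_s|$ if the first phase is empty and $N_s=0$ otherwise. Since $\sum_s(E_s+N_s)\le126Y\le126b'R$,
\begin{equation}\label{eq:len}
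\sum_s\mathrm{len}_s\le Cb'R\log(2NRT).
\end{equation}

We now define the groups. For each part, give every record the initial mass $2^{-\text{length}}$; the total is at most $1$. A record \emph{bets} at step $t$ if it declares $t$ local and its decoded set for that step has size at most $\frac78|\cX_s|$. Call $j\in\cX_s$ \emph{open} if the betting records whose sets contain $j$ carry at most $15/16$ of the mass of all betting records. By Markov's inequality, at least $|\cX_s|/15$ samples are open. Group $s$ of the current node consists of the first $\lceil|\cX|/(30b')\rceil$ of them.

If the next ticket contains a sample $j\in\cX_s$, update the betting records of part $s$. Multiply the mass of those whose sets contain $j$ by $16/15$, and set the mass of the others to zero. All other masses stay the same. Since $j$ is open, the total mass never increases. The masses depend only on the path so far, so this defines a ticket tree.

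The weights in this phase are at most $30N\sqrt{b'}/|\cX|$. This is $O(\sqrt{B/R})$ when $\cX=\cM$. In the other case the same bound follows from
\[
\frac{N^2b'}{|\cX|^2}\le\frac{2N^2Y}{RP^2}\le\frac{3P}{R}\le\frac{6B}{R}.
\]

\subsection{No Path Is Feasible}

Consider a feasible path and its true records. At a local step $t$ of the second phase we have $J_t\subseteq\mathcal H_t$, so no true record ever loses its mass. Its mass stays at most $1$, and therefore the true record of part $s$ is multiplied by $16/15$ at most $11\,\mathrm{len}_s$ times.

By \eqref{eq:share}, the parts whose true records do not bet at a local step have total size at most $\frac67|\cX|$. Thus at least $b'/14$ true records bet. The ticket misses at most $b'/100$ parts, so at least $b'/17$ true records are multiplied. With \eqref{eq:len}, this gives
\[
(T_2-R)\,b'/17\le Cb'R\log(2NRT).
\]
Since $T\le42R+T_2$, this is false when $C'$ is a large enough universal constant. \qed

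\section{A Smooth Function for a Ticket Tree}\label{app:constr}

We first work in a space $\R^D$ of exponential dimension. Appendix~\ref{app:embed} reduces the dimension.

\subsection{Parameters and Coordinates}

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'\le2$. Set $\eta_0=1/100$ and
\[
K=\lceil C_0q^2TN\rceil,\quad \delta=K^{-2},\quad \delta_1=\frac\delta{8N},\quad \beta_0=K^{C_1},\quad \lambda=\frac1K,\quad \lambda_1=\frac{\lambda}{4K\beta_0},\quad \zeta=\frac{\lambda_1}{2\sqrt{\beta_0}}.
\]
The universal constant $C_1\ge4$ is fixed in Lemma~\ref{lem:reg}. The constant $C_0$ is chosen last, so $K$ may be assumed to exceed any given universal constant. Let $p=O(\log K)$ be the least integer with $4^{1-p}\beta_0\le1/K$. Put $\beta_l=4^{-l}\beta_0$ for $l<p$ and $\beta_l=0$ for $l\ge p$.

Each node has a threshold $\xi_\theta>0$. The lemmas of this appendix assume that
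\begin{equation}\label{eq:xi}
\xi_\theta\le1/(8K)\quad\text{for all }\theta.
\end{equation}

A \emph{token} is a pair $(\theta,j)$ with $j$ in a group of $\theta$. The orthonormal basis of $\R^D$ consists of the following vectors.
\begin{itemize}
\item Shared vectors $v_{t,l}$, for $0\le t\le T$ and $0\le l<p$.
\item The \emph{own coordinates} of each node $\theta$: vectors $e_{\theta,l}$ for $0\le l\le p$, a vector $o_{\theta,s}$ for each group, and a vector $g_{\theta,j}$ for each token.
\end{itemize}
There are at most $2^{NT+1}$ nodes, so $\log D\le K$. For $\theta$ at depth $t$ and $j\in G_{\theta,s}$, define
\[
u_{\theta,l}=e_{\theta,l}+\sqrt{\beta_l}\,v_{t,l}\ \ (l<p),\qquad u_{\theta,p}=e_{\theta,p},\qquad w_{\theta,j}=g_{\theta,j}+o_{\theta,s}.
\]
\emph{Level $l$} of depth $t$ is the span of the vectors $e_{\theta,l}$ of that depth, together with $v_{t,l}$ if $l<p$. The \emph{token block} of depth $t$ is the span of its vectors $o_{\theta,s}$ and $g_{\theta,j}$. For $z\in\R^D$ write $a_\theta=\ip{e_{\theta,p},z}$ and $\hat a_\theta=(a_\theta-\delta)_+$.

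\subsection{The Construction}

Links pass a signal from a node to its tokens, and gates pass it from the tokens to a child. The rule that selects the child has polynomially large derivatives. For this reason the child's identity is written at the small amplitude $\beta_0^{-1/2}$, and an amplifier enlarges it over $p$ levels.

\paragraph{Amplifiers.}
Fix a depth $t$. Consider vectors $c$ indexed by the nodes of depth $t$ and one more symbol $*$, with $u_{*,l}=\sqrt{\beta_l}\,v_{t,l}$ and $u_{*,p}=0$. Put $M_lc=\sum_\theta c_\theta u_{\theta,l}$, where the sum includes $*$, and
\[
\ip{c,c'}_l=\ip{M_lc,M_lc'}=\sum_{\theta\ne*}c_\theta c'_\theta+\beta_l(\one c)(\one c').
\]
Write $\norm{\cdot}_l$ for the associated seminorm. Let $\Amp_t(z)$ be the maximum of
\begin{equation}\label{eq:amp}
\sum_{l=0}^p\Big[\ip{M_lc^l,z}-\tfrac12\norm{c^l}_l^2-\lambda\one c^l-\lambda_1\sum_{\theta\ne*}c^l_\theta\Big]+\frac14\sum_{l=1}^p\ip{c^{l-1},c^l}_l
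\end{equation}
over all $c^0,\dots,c^p\ge0$ with $\norm{c^l}_l\le1$.

The seminorms decrease with $l$, so the quadratic part of \eqref{eq:amp} is at most $-\frac14\sum_l\norm{c^l}_l^2$ for vectors of any sign. Consequently $\Amp_t$ is convex and $2$-smooth, $\Amp_t(0)=0$, and $\nabla\Amp_t(z)=\sum_lM_lc^l$ at the maximizer.

Let $\mu_l\ge0$ be the multiplier of the constraint $\frac12\norm{c^l}_l^2\le\frac12$. With $c^{-1}=c^{p+1}=0$, put
\[
d^l=-(1+\mu_l)c^l+\tfrac14(c^{l-1}+c^{l+1}),\qquad \kappa_l=\beta_l\one d^l-\tfrac14(\beta_l-\beta_{l+1})\one c^{l+1}.
\]
The partial derivatives of the Lagrangian are
\begin{equation}\label{eq:kkt}
\partial_{\theta,l}=\ip{u_{\theta,l},z}+d^l_\theta+\kappa_l-\lambda-\lambda_1,\qquad \partial_{*,l}=\ip{u_{*,l},z}+\kappa_l-\lambda.
\end{equation}
At the maximizer they are nonpositive, and they vanish on its support.

\paragraph{Links.}
Let $W(a,y)=\frac14\big[(|a+y|-\delta)_+^2-(|a-y|-\delta)_+^2\big]$. This function is $C$-smooth and vanishes when $|a|+|y|\le\delta$. Soft thresholding is odd, is $1$-Lipschitz, and moves its argument by at most $\delta$. Hence
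\begin{equation}\label{eq:W}
|\partial_aW|\le|y|,\qquad|\partial_yW|\le|a|,\qquad\partial_yW\ge a-\delta.
\end{equation}
Define $\Link_j(z)=\sum_\theta\Lambda_\theta W(a_\theta,\ip{w_{\theta,j},z})$, where the sum is over the nodes $\theta$ for which $(\theta,j)$ is a token. The terms use disjoint coordinates, so $\Link_j$ is $C\Lambda$-smooth. The average over $j\in\cM$ is
\[
\Link(z)=\sum_\theta\frac1{\sqrt{b_\theta}}\sum_{s}\frac1{|G_{\theta,s}|}\sum_{j\in G_{\theta,s}}W(a_\theta,\ip{w_{\theta,j},z}).
\]
Let $z^p$ and $z^{\rm tok}$ be the components of $z$ in level $p$ and in the token block of one depth. By \eqref{eq:W} and the Cauchy--Schwarz inequality, the corresponding components of the gradient satisfy
\begin{equation}\label{eq:link}
\norm{(\nabla\Link)^p}\le\sqrt2\norm{z^{\rm tok}},\qquad\norm{(\nabla\Link)^{\rm tok}}\le\sqrt2\norm{z^p}.
\end{equation}

\paragraph{Gates.}
Let $y_{\theta,s}(z)$ be the norm of the projection of $z-\delta o_{\theta,s}$ onto the cone generated by $\{w_{\theta,j}:j\in G_{\theta,s}\}$. It is $1$-Lipschitz, and it is positive only if $\ip{w_{\theta,j},z}>\delta$ for some $j\in G_{\theta,s}$. For internal nodes, define
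\[
\Gamma_\theta=\hat a_\theta^2\,\varphi\left(\frac{200}{b_\theta}\sum_{s}\varphi\Big(\frac{4\sqrt{b_\theta}\,y_{\theta,s}}{\eta_0\hat a_\theta}-1\Big)-198\right),\qquad
\Phi_t=\varphi\Big(4\sum_{\theta\text{ at depth }t}\Gamma_\theta-1\Big),
\]
with $\Gamma_\theta=0$ when $\hat a_\theta=0$. If $\Gamma_\theta>0$, then more than $0.99b_\theta$ groups have $y_{\theta,s}>0$.

Next we select tickets. For $j\in G_{\theta,s}$ and $r\in\{1,\dots,N+1\}$, put
\begin{align*}
\pi_{\theta,j}&=\varphi\Big(\frac{2\ip{w_{\theta,j},z}}\delta-1\Big)\prod_{i\in G_{\theta,s}\setminus\{j\}}\varphi\Big(1+\frac{\ip{w_{\theta,j}-w_{\theta,i},z}}{\delta_1}\Big),\\
\nu_{\theta,r}&=\prod_j\varphi\Big(4\big|(N+1)\pi_{\theta,j}-r+\tfrac12\big|-1\Big),\qquad
S_{\theta,r}=\big\{j:(N+1)\pi_{\theta,j}>r-\tfrac12\big\}.
\end{align*}
In the second line $j$ ranges over all tokens of $\theta$. There are at most $N$ of them, so some $\nu_{\theta,r}$ equals $1$.

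If $y_{\theta,s}>0$, a token that maximizes $\ip{w_{\theta,j},z}$ in group $s$ has $\pi_{\theta,j}=1$. Thus, when $\Gamma_\theta>0$, every $S_{\theta,r}$ contains a ticket. Let $\omega(\theta,r)$ be the child given by the lexicographically first such ticket. Fix an order on the nodes of each depth, and define
\[
\sigma_\theta=\varphi\big(K^5(\Gamma_\theta-\xi_\theta)\big),\qquad
\psi_\omega=\sum_{(\theta,r):\,\omega(\theta,r)=\omega}\sigma_\theta\prod_{\theta'<\theta}(1-\sigma_{\theta'})\,\frac{\nu_{\theta,r}}{\sum_{r'}\nu_{\theta,r'}}.
\]
The product is over nodes of the same depth as $\theta$. The numbers $\psi_\omega\ge0$ of depth $t$ sum to at most $1$, with equality if some $\sigma_\theta$ of depth $t-1$ equals $1$. Finally, let $\Gate_0=\arctan(\beta_0^{-1/2}\ip{u_{{\rm root},0},z})$, and for $1\le t\le T$ let
\begin{equation}\label{eq:gate}
\Gate_t=\Phi_{t-1}\cdot\arctan\Big(\ip{v_{t,0},z}+\beta_0^{-1/2}\sum_{\omega\text{ at depth }t}\psi_\omega\ip{e_{\omega,0},z}\Big).
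\end{equation}
Different gates use disjoint coordinates. For a universal constant $h>0$ chosen below, define
\[
H_j=\sum_{t=0}^T\Amp_t+\eta_0\Link_j+h\sum_{t=0}^T\Gate_t,\qquad H=\frac1N\sum_jH_j.
\]

\subsection{Smoothness and Locality}

\begin{lemma}\label{lem:reg}
For a suitable $C_1$ there is a universal $C_2\ge1$ such that, on the ball $\norm z\le4K$, every $\Gate_t$ is $C_2$-smooth and has gradient norm at most $C_2$.
\end{lemma}

\begin{proof}
We begin with $\Gamma_\theta$ and drop the index $\theta$. Second derivatives are understood almost everywhere. The gradient of $y_s^2/2$ is the projection that defines $y_s$. Hence, where $y_s>0$, we have $\norm{\nabla y_s}=1$ and $\norm{\nabla^2y_s}\le1/y_s$.

The $s$th inner summand is locally constant unless $4\sqrt b\,y_s/(\eta_0\hat a)\in[1,2]$. In that range, its first derivatives in $\hat a$ and in the coordinates of group $s$ are $O(1/\hat a)$ and $O(\sqrt b/\hat a)$. Its second derivatives are $O(1/\hat a^2)$ in $\hat a$, $O(\sqrt b/\hat a^2)$ for the mixed terms, and $O(b/\hat a^2)$ within the group. The groups use disjoint coordinates, so the average of the $b$ summands has gradient $O(1/\hat a)$ and Hessian $O(1/\hat a^2)$. Therefore $\norm{\nabla\Gamma}\le C\hat a$ and $\norm{\nabla^2\Gamma}\le C$ on $\{\hat a>0\}$, and the extension by zero is $C$-smooth.

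The sum $\Sigma$ of the $\Gamma_\theta$ of one depth is nonnegative and $C$-smooth, so $\norm{\nabla\Sigma}^2\le C\Sigma$. Since $\Phi_t$ varies only where $\Sigma\le1/2$, its gradient is bounded and Lipschitz, with universal constants.

It remains to treat the sum over $\omega$ in \eqref{eq:gate}. Near a point where $S_{\theta,r}$ changes, $\nu_{\theta,r}$ vanishes. Near a point where $\Gamma_\theta=0$, $\sigma_\theta$ vanishes. The discrete choices therefore cause no discontinuity. Near any point of the ball, at most $(4K/\delta)^2$ nodes have $\hat a_\theta>0$. The sum thus consists locally of $K^{O(1)}$ terms. Each term is a coordinate of $z$ times a product of $K^{O(1)}$ factors in $[0,1]$, whose first two derivatives are bounded by $K^{O(1)}$. None of these bounds involves $\beta_0$. Choose $C_1$ so that $\sqrt{\beta_0}$ exceeds the resulting bound on the first two derivatives of the sum.
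\end{proof}

Set $h=\eta_0/(400C_2)$, $\epsilon_0=h/10$ and $\gamma=\eta_0/200$, so that $C_2h+\epsilon_0\le\gamma$. We have $H_j(0)=0$. On the ball $\norm z\le4K$, each $H_j$ is $C\Lambda$-smooth, and
\begin{equation}\label{eq:growth}
\norm{\nabla H_j(z)}\le C\Lambda\norm z+C\sqrt{Tp},\qquad\norm{\nabla H(z)}\le\sqrt2\eta_0\norm z+C\sqrt{Tp}.
\end{equation}

Call a node \emph{loud} at $z$ if one of its own coordinates has absolute value at least $\lambda_1/2$. Let $I(z)$ consist of the shared coordinates, $e_{{\rm root},0}$, the own coordinates of the loud nodes, and the coordinates $e_{\omega(\theta,r),0}$ for all $r$ and all $\theta$ with $\Gamma_\theta>0$. Such nodes $\theta$ are loud, so
\begin{equation}\label{eq:I}
|I(z)|\le K^2\big(1+\#\{i:|z_i|\ge\lambda_1/2\}\big).
\end{equation}
Write $z_I$ for $z$ with the coordinates outside $I$ set to zero.

\begin{lemma}\label{lem:local}
Let $z\in\R^D$ and $I\supseteq I(z)$. Then $H_j(z')=H_j(z'_I)$ for all $z'$ near $z$. Moreover, $\nabla H_j(z)=\nabla H_j(z_I)$, and this vector is supported in $I$.
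\end{lemma}

\begin{proof}
Suppose a node $\theta$ has a positive coefficient in the maximizer of \eqref{eq:amp}, and choose $l$ to maximize $c^l_\theta$. Then $d^l_\theta\le0$ and $\partial_{\theta,l}=0\ge\partial_{*,l}$. By \eqref{eq:kkt}, $\ip{e_{\theta,l},z}\ge\lambda_1$.

Hence nodes that are not loud at $z$ have zero coefficients at both $z'$ and $z'_I$. Their link terms and their values $\Gamma_\theta$ vanish at these points too. Every child with $\psi_\omega>0$ near $z$ is one of the children $\omega(\theta,r)$ at $z$, by the proof of Lemma~\ref{lem:reg}. This proves the first claim. The second follows by applying the first at $z$ and at $z_I$, since $I(z_I)=I(z)$.
\end{proof}

\subsection{What a Query Reveals}

A \emph{known set} $A$ consists of some nodes, including the root, and some tokens of these nodes. Let $\cV_A$ be the span of their vectors $u_{\theta,l}$ and $w_{\theta,j}$, and let $P_A$ be the orthogonal projection onto $\cV_A$. Call $z$ \emph{$A$-close} if $\norm{z-P_Az}_\infty<\zeta$. This is an open condition.

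Define the \emph{pruned function} $H_j^A$ by making the following changes to $H_j$.
\begin{itemize}
\item In \eqref{eq:amp}, allow only coefficients of nodes in $A$. In particular, remove $*$.
\item In $\Link_j$, keep exactly the terms with $\theta\in A$.
\item Set $\Gamma_\theta=0$ for nodes outside $A$ and $\pi_{\theta,i}=0$ for tokens outside $A$. Form the cones that define $y_{\theta,s}$ and the products that define $\pi_{\theta,i}$ from tokens in $A$ only.
\item Replace the argument of $\arctan$ in \eqref{eq:gate} by $\beta_0^{-1/2}\sum_\omega\psi_\omega\ip{u_{\omega,0},z}$.
\end{itemize}
The pruned quantities $\Gamma_\theta$ and $\psi_\omega$ depend on $z$ only through $P_Az$.

Let $A^+=A^+(j,P_Az)$ be obtained from $A$ by adding all tokens $(\theta,j)$ with $\theta\in A$, and all nodes $\omega$ whose pruned $\psi_\omega$ is positive at $z$. The parent of such an $\omega$ and all tokens of its ticket lie in $A$. A nonnegative differentiable function has zero gradient wherever it vanishes, so the other nodes $\omega$ contribute nothing to first order. Therefore:
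\begin{equation}\label{eq:reveal}
H_j^A(z)\text{ and }\nabla H_j^A(z)\text{ are determined by }P_{A^+}z,\quad\text{and}\quad\nabla H_j^A(z)\in\cV_{A^+}.
\end{equation}
This holds for every $A$, every $z$ and all positive thresholds.

\begin{lemma}\label{lem:prune}
If $A$ has at most $K$ nodes and $z$ is $A$-close, then $H_j(z)=H_j^A(z)$. Moreover, the maximizers in \eqref{eq:amp} are supported on nodes of $A$.
\end{lemma}

\begin{proof}
\emph{Amplifiers.} Write the level-$l$ component of $P_Az$ as $M_l\bar c^l$, with $\bar c^l$ supported on $A$. Take the maximizer of the pruned problem and its multipliers, and put
\[
\tau_l=\beta_l\one\bar c^l+\kappa_l\le\beta_l\one(\bar c^l+d^l).
\]
For $\theta\in A$, \eqref{eq:kkt} gives $(\bar c^l+d^l)_\theta+\tau_l-\lambda-\lambda_1\le0$. Suppose $\tau_l\ge\lambda-\lambda_1$. Then every entry of $\bar c^l+d^l$ is at most $2\lambda_1$, and so $\tau_l\le2K\beta_0\lambda_1=\lambda/2$. This is a contradiction, so $\tau_l<\lambda-\lambda_1$.

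For any other index, including $*$, the inner product of its vector $u$ with $z-P_Az$ is at most $(1+\sqrt{\beta_0})\zeta\le\lambda_1$. Its partial derivative is therefore at most $\tau_l+\lambda_1-\lambda<0$. Hence the pruned maximizer is also the full maximizer.

\emph{Nodes outside $A$.} All own coordinates of such a node are smaller than $\zeta$ in absolute value. Its link terms and its $\Gamma_\theta$ vanish.

\emph{Cones.} Fix a group, and write the component of $P_Az$ in it as $\sum_i\bar c_iw_i$, with $\bar c$ supported on known tokens. The \emph{value} $\ip{w_i,z}$ equals $\bar c_i+\one\bar c$ for a known token. For an unknown token it is within $2\zeta$ of $\one\bar c$.

Let $\sum_ic_iw_i$ be the pruned projection, and put $\tau=\one(\bar c-c)$. Optimality gives $\bar c_i-c_i+\tau-\delta\le0$ for known $i$. If $\tau\ge\delta-2\zeta$, summing gives $\tau\le2N\zeta$, a contradiction. Thus every unknown $w_i$ has inner product at most $\tau+2\zeta-\delta<0$ with the residual of the projection. The pruned and full projections agree.

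\emph{Token selection.} If no value in the group exceeds $\delta/2$, all $\pi_{\theta,i}$ vanish in both versions. Otherwise $\max_i\bar c_i\ge2\delta_1$, because all values are at most $(N+1)(\max_i\bar c_i)_++2\zeta$. The largest value then belongs to a known token. Every unknown token lies more than $\delta_1$ below it and so has $\pi_{\theta,i}=0$. A known token more than $\delta_1$ below it has $\pi_{\theta,i}=0$ in both versions. Every other known token has a larger value than all unknown tokens, so the factors removed by pruning equal $1$.

\emph{Gates.} If $\Phi_{t-1}>0$, some node of $A$ at depth $t-1$ has $\Gamma_\theta>1/(4K)$. By \eqref{eq:xi} it has $\sigma_\theta=1$. Hence $\sum_\omega\psi_\omega=1$, and the two arguments of $\arctan$ coincide.
\end{proof}

\subsection{No Stationary Point before a Leaf}

\begin{lemma}\label{lem:fixed}
Let $A$ have at most $K$ nodes and no leaf. If $z$ is $A$-close and $\norm z\le4K$, then $\norm{z-\nabla H(z)}>\epsilon_0$.
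\end{lemma}

\begin{proof}
Suppose not. At any depth, let $z^l$ be the component of $z$ in level $l$, and let $(c^l)$ be the maximizer in \eqref{eq:amp}. By \eqref{eq:link} and Lemma~\ref{lem:reg},
\[
\norm{z^l-M_lc^l}\le\gamma\ \ (l<p),\qquad\norm{z^p-M_pc^p}\le\sqrt2\eta_0\norm{z^{\rm tok}}+\gamma,\qquad\norm{z^{\rm tok}}\le\sqrt2\eta_0\norm{z^p}+\gamma.
\]
Since $\norm{M_pc^p}\le1$, it follows that $\norm{z^l-M_lc^l}\le0.01$ for every $l\le p$.

Put $\Phi_{-1}=1$. We show that $\Phi_{t-1}=1$ implies $\norm{c^p}_p=1$ at depth $t$, and that it also implies $\Phi_t=1$ if $t<T$. By induction, $c^p\ne0$ at depth $T$. This contradicts Lemma~\ref{lem:prune}, because $A$ has no leaf.

\emph{Level $0$.} Since $\norm{z^0}\le1.01$, the argument of $\arctan$ in $\Gate_t$ has absolute value at most $2$. Hence $\ip{v_{t,0},z^0-M_0c^0}\ge h/5-\epsilon_0=h/10$. The derivative of \eqref{eq:amp} in $c^0_*$ is at least $\sqrt{\beta_0}\,h/10-\lambda>0$. The norm constraint must therefore be active, so $\norm{c^0}_0=1$.

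\emph{Levels $1$ to $p$.} Suppose $\norm{c^{l-1}}_{l-1}=1$. By Lemma~\ref{lem:prune}, $c^{l-1}$ is supported on at most $K$ nodes, so $\one c^{l-1}\le\sqrt K\norm{c^{l-1}}_p\le\sqrt K$. Also $\frac12\le\norm{c^{l-1}}_l\le1$. This follows from $\beta_l=\beta_{l-1}/4$ when $l<p$, and from $\beta_{p-1}\le1/K$ when $l=p$. The derivative of \eqref{eq:amp} as $c^l$ moves in the direction $c^{l-1}$ is at least
\[
\ip{M_lc^{l-1},z^l-M_lc^l}+\tfrac14\norm{c^{l-1}}_l^2-2\lambda\sqrt K\ge-0.01+\tfrac1{16}-\tfrac2{\sqrt K}>0.
\]
Thus $\norm{c^l}_l=1$.

\emph{The next gate.} Let $t<T$. The nonnegative unit vector $M_pc^p$ has at most $K$ nonzero entries and lies within $0.01$ of $z^p$. Hence $\sum_\theta\hat a_\theta^2\ge(0.99-\delta\sqrt K)^2\ge0.9$.

Take a node with $\hat a_\theta>0$; it lies in $A$. By \eqref{eq:W}, the component of $\eta_0\nabla\Link$ in group $s$ lies in the cone of that group, and its $o_{\theta,s}$-coordinate is at least $\eta_0\hat a_\theta/\sqrt{b_\theta}$. The vector $z^{\rm tok}$ is within $\gamma$ of $\eta_0(\nabla\Link)^{\rm tok}$. Since projections are nonexpansive,
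\[
\sum_{\theta,s}\Big(\frac{\eta_0\hat a_\theta}{\sqrt{b_\theta}}-y_{\theta,s}\Big)_+^2\le(\gamma+\delta\sqrt{KN})^2\le4\gamma^2.
\]
If $\Gamma_\theta\ne\hat a_\theta^2$, more than $b_\theta/200$ groups have $y_{\theta,s}<\eta_0\hat a_\theta/(2\sqrt{b_\theta})$. Such a node contributes at least $\eta_0^2\hat a_\theta^2/800$ to the last sum. These nodes therefore have $\sum\hat a_\theta^2\le3200\gamma^2/\eta_0^2=0.08$. Hence $\sum_\theta\Gamma_\theta\ge0.82$ and $\Phi_t=1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:compile}}\label{app:embed}

\subsection{The Losses}

Let the thresholds $\xi_\theta$ be independent exponential variables of mean $K^{-2}$. Condition \eqref{eq:xi} fails with probability at most $2^{NT+1}e^{-K/8}\le0.01$. Independently, let $U\in\R^{d\times D}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries.

We use the restricted isometry theorem for Gaussian matrices \cite{rip} in the following form. If $0<\iota<1/2$ and $d\ge C\iota^{-2}s_0\log(D/\iota)$, then with probability at least $0.99$ every submatrix $U_I$ of at most $s_0$ columns satisfies
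\begin{equation}\label{eq:rip}
\norm{U_I^\top U_I-\mathrm{Id}}\le\iota.
\end{equation}
Take $\iota=K^{-2}$ and $s_0=\lceil100K^4/\lambda_1^2\rceil$, and let $d$ be a large enough fixed power of $K$. Define
\[
\tilde\ell_j(x)=\tfrac12\norm x^2-\chi(x)H_j(U^\top x),\qquad\chi(x)=1-\varphi(\norm x/K-1).
\]
The hard distribution is the law of these losses conditioned on \eqref{eq:xi} and \eqref{eq:rip}. We assume these two events for the rest of this subsection.

Let $\norm x\le2K$ and $z=U^\top x$. By \eqref{eq:rip}, $\norm{z_I}\le2\norm x$ whenever $|I|\le s_0$. So at most $64K^2/\lambda_1^2$ coordinates of $z$ reach $\lambda_1/2$ in absolute value, and \eqref{eq:I} gives $|I(z)|\le65K^4/\lambda_1^2$. By Lemma~\ref{lem:local}, near $x$ the function $H_j(U^\top\cdot)$ is the composition of $H_j$ with a linear map of norm less than $2$. It is therefore $C\Lambda$-smooth on the ball of radius $2K$.

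By \eqref{eq:growth}, its gradient and value on that ball are $O(\Lambda K)$ and $O(\Lambda K^2)$. The first two derivatives of $\chi$ are $O(1/K)$ and $O(1/K^2)$, and $\chi$ vanishes outside the ball. Hence $\tilde\ell_j$ is $C\Lambda$-smooth on $\R^d$.

For $F(x)=H(U^\top x)$ and $\norm x\le2K$, \eqref{eq:growth} also gives
\[
\norm{\nabla F(x)}\le0.06\norm x+C\sqrt{Tp},\qquad|F(x)|\le0.03\norm x^2+C\sqrt{Tp}\,\norm x.
\]
Thus $\tilde f(0)-\inf\tilde f\le CTp\le CT\log(2qTN)$. For $\norm x\ge K$ we also get $\norm{\nabla\tilde f(x)}\ge0.82\norm x-C\sqrt{Tp}\ge1$.

Now let $\norm x<K$, and suppose that $z=U^\top x$ is $A$-close for a known set $A$ with at most $K$ nodes and no leaf. Let $I$ consist of $I(z)$ and the at most $K^3$ coordinates used by $\cV_A$, so that $|I|\le s_0$. Then $z_I$ is $A$-close too. By Lemma~\ref{lem:local}, $\nabla\tilde f(x)=x-U\nabla H(z_I)$, where $\nabla H(z_I)$ is supported in $I$. Multiply by $U_I^\top$, and use Lemma~\ref{lem:fixed}, \eqref{eq:rip} and \eqref{eq:growth}:
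\[
\epsilon_0<\norm{z_I-\nabla H(z_I)}\le2\norm{\nabla\tilde f(x)}+K^{-2}\norm{\nabla H(z_I)}\le2\norm{\nabla\tilde f(x)}+1/K.
\]
We conclude that
\begin{equation}\label{eq:large}
\norm{\nabla\tilde f(x)}\ge\epsilon_0/4\quad\text{if }\norm x\ge K\text{ or }U^\top x\text{ is $A$-close for such an }A.
\end{equation}

\subsection{An Ideal Execution}

Fix the split and the random seed of the algorithm. In this subsection $U$ and $\xi$ have their unconditioned laws.

We define an \emph{ideal execution} in which every worker has a known set, initially containing only the root. Suppose a worker with known set $A$ queries $(j,x)$. It receives the value and gradient at $x$ of
\[
\tfrac12\norm\cdot^2-\chi(\cdot)H_j^A(U^\top\cdot).
\]
If $\norm x<2K$, its known set then becomes $A^+(j,P_AU^\top x)$. At the end of each round, all known sets are replaced by their union. Transfers and the output are computed by the algorithm from these answers. The known set associated with the output is the final union.

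\paragraph{Queries are close to the known span.}
Condition on $\xi$. Consider one query of one worker, or the output, with point $x$ and known set $A$. Fix a possible value $A_0$ of $A$. By \eqref{eq:reveal}, both the event $\{A=A_0\}$ and the point $x$ on this event are determined by $UP_{A_0}$. Indeed, one can replay the earlier rounds and this worker's earlier queries using only $UP_{A_0}$, and stop if a node or token outside $A_0$ is to be added.

The matrix $U(\mathrm{Id}-P_{A_0})$ is independent of $UP_{A_0}$. Hence each coordinate of $(\mathrm{Id}-P_A)U^\top x$ is conditionally a centered Gaussian of variance at most $\norm x^2/d$. The probability that some query or the output has $\norm x<2K$ and is not close for its known set is therefore at most
\[
2(nRq+1)D\exp\big(-\zeta^2d/(8K^2)\big).
\]
We may assume $R\le T$, since for $R>T$ every path is feasible. The bound is then at most $0.01$ when $d$ is a large enough power of $K$.

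\paragraph{Few nodes become known.}
Now condition on $U$, and process the queries one at a time in an order consistent with the rounds. We reveal thresholds only as needed, and call a node \emph{exposed} once its threshold has been revealed.

To answer a query, scan the known internal nodes of each depth in their fixed order, and stop at the first node with $\sigma_\theta=1$. Later nodes affect neither the value nor the gradient, because $1-\sigma_\theta$ and its gradient vanish. At an unexposed node, first test whether $\xi_\theta\ge\Gamma_\theta$. If so, $\sigma_\theta$ and its gradient vanish and the scan continues. If not, expose the node. Call the test \emph{bad} if $\Gamma_\theta-K^{-5}<\xi_\theta<\Gamma_\theta$.

Given the history, an unexposed threshold is an exponential variable conditioned to exceed a known number. Its density is at most $K^2$, so a test is bad with probability at most $K^{-3}$.

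Until the first bad test, every newly exposed node has $\sigma_\theta=1$ and ends its scan. At most $qT$ nodes are then exposed in total. Only exposed nodes contribute to $\psi$, and each contributes at most $N+1$ children per query. So the number of known nodes stays at most $1+q^2T(N+1)\le K$. In particular there are at most $qK$ tests up to the first bad one. A bad test therefore occurs with probability at most $q/K^2\le0.01$.

\paragraph{No leaf becomes known.}
Every known set that contains a node also contains its parent and the tokens of the ticket leading to it. Suppose a leaf becomes known, and let $\theta_0,\dots,\theta_T$ be its path. Let $r_t$ be the first round in which some worker knows $\theta_t$, with $r_0=1$. For each round $r$ that occurs in this sequence, let $k(r)$ be a worker that knows the deepest $\theta_t$ with $r_t=r$ before the messages of round $r$ are exchanged.

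If $r_{t-1}=r_t=r$, this worker knows the tokens $(\theta_{t-1},j)$ for all $j\in J_t$. Nobody knew them in an earlier round. The worker therefore obtained them by its own queries in round $r$, and so it holds $J_t$ in that round. The path is thus $(R,E)$-feasible, contrary to the hypothesis.

\subsection{Completing the Proof}

With probability at least $0.96$, conditions \eqref{eq:xi} and \eqref{eq:rip} hold, no test is bad, and all queries and the output are either close for their known sets or of norm at least $2K$. On this event, Lemma~\ref{lem:prune} shows that the real and ideal answers agree in both value and gradient, since closeness is an open condition. By induction over the queries, the real execution equals the ideal one.

The final known set has at most $K$ nodes and no leaf. By \eqref{eq:large}, $\norm{\nabla\tilde f(\hat x)}\ge\epsilon_0/4$. Conditioning on \eqref{eq:xi} and \eqref{eq:rip} can only increase the probability of our event. Averaging over the seed completes the proof. \qed

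\end{document}
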